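# When is sliced inverse regression a maximum likelihood procedure under unimodal elliptical errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced inverse regression (SIR) is known to maximize the likelihood when the slices are normal samples. We show that, for $N$ independent elliptical observations, it still does so if the standardized density is proportional to a normal one on the ball of radius $\sqrt{N-1}$ and lies outside that ball below an explicit envelope of order $\|\mathbf x\|^{-N}$. Among unimodal elliptical densities this condition is also necessary, even if only the estimated subspaces must agree, and only for a dense set of samples. The necessity is proved when the number of slices exceeds the dimension of the subspace by at least two and the slices are not too small.

*Keywords:* Sliced inverse regression; Maximum likelihood estimates; Elliptical distributions; Characterization theorems

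## 1. Introduction

Non-parametric regression of a response $y$ on a vector $\mathbf x\in\mathbb R^p$ is impractical for large $p$, unless $\mathbf x$ can first be replaced by a small number $K$ of linear combinations. The sliced inverse regression (SIR) algorithm of Li (1991) estimates these combinations from the means of $\mathbf x$ in $H$ groups, or slices, determined by $y$.

Szretter and Yohai (2009) proved that SIR gives the maximum likelihood estimate when the slices are normal samples with a common covariance matrix and means in a $K$-dimensional affine manifold. Cook and Forzani (2008) obtained this conclusion within the more general normal model of principal fitted components. The underlying maximization goes back to Anderson (1951); see also Campbell (1984).

Normal-theory estimates remain valid when the whole data matrix is elliptical (Anderson et al., 1986), but the observations are then dependent unless they are normal. For independent observations, Bura and Forzani (2015) studied sufficient reductions under elliptical distributions, and Chiancone et al. (2017) fitted Student errors by an EM algorithm. These works do not determine the distributions for which SIR itself maximizes the likelihood.

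The analogous question for the sample mean in a location family leads to Gauss's characterization of the normal law. It has been refined by Teicher (1961), Marshall and Olkin (1993), Azzalini and Genton (2007) and Duerinckx et al. (2014), among others. There, under regularity conditions, a single sample size of at least three forces normality.

We find a different answer for SIR, where the scatter matrix is unknown. Theorem 1 extends the result of Szretter and Yohai to an explicit class of elliptical distributions, depending on the sample size $N$. It includes distributions with compact support and distributions with polynomial tails. Theorem 2 shows that no other unimodal elliptical distribution has the property, under a condition on the slices which holds, for instance, if $H\ge K+2$ and each slice has more than $p$ observations. This converse uses a single set of slice sizes, needs no differentiability, and does not prescribe the estimates of the nuisance parameters.

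Section 2 presents the algorithm and the model, and Section 3 the two theorems. All proofs are in the Appendix.

## 2. Sliced inverse regression with elliptical errors

Throughout, $1\le K<\min(p,H)$. A prime denotes transposition and $|A|$ is the determinant of a matrix $A$. We use the following form of the algorithm.

1. Group the observations by the value of $y$ into slices $\mathbf x_{hj}$, $1\le j\le n_h$, $1\le h\le H$. Let $N=\sum_h n_h$, and let $\bar{\mathbf x}_h$ and $\bar{\mathbf x}$ be the slice means and the overall mean.
2. Compute
$$B=\frac1N\sum_h n_h(\bar{\mathbf x}_h-\bar{\mathbf x})(\bar{\mathbf x}_h-\bar{\mathbf x})',\qquad W=\frac1N\sum_{h,j}(\mathbf x_{hj}-\bar{\mathbf x}_h)(\mathbf x_{hj}-\bar{\mathbf x}_h)'.$$
3. For $W>0$, solve $B\mathbf b_k=\lambda_kW\mathbf b_k$ with $\mathbf b_k'W\mathbf b_l=\delta_{kl}$ and $\lambda_1\ge\dots\ge\lambda_p$.
4. Return the span of $\mathbf b_1,\dots,\mathbf b_K$.

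The output equals $\widehat\Psi^{-1}\widehat{\mathscr V}$, where $\widehat\Psi=B+W$ is the sample covariance matrix and
$$\widehat{\mathscr V}=\operatorname{span}(W\mathbf b_1,\dots,W\mathbf b_K).$$

In our model the $\mathbf x_{hj}$ are independent, with densities
$$|\Sigma|^{-1/2}g\big((\mathbf x-\boldsymbol\mu_h)'\Sigma^{-1}(\mathbf x-\boldsymbol\mu_h)\big),\qquad \boldsymbol\mu_h\in\mathscr V+\mathbf a\ \text{ for some }\mathbf a\in\mathbb R^p. \tag{1}$$
The parameters are the $K$-dimensional subspace $\mathscr V$, the centres $\boldsymbol\mu_h$ and the matrix $\Sigma>0$. The generator $g$ is known, with $0<g(0)<\infty$. We write
$$\rho(s)=-2\ln\{g(s)/g(0)\},$$
allowing the value $+\infty$. The normal model is $\rho(s)=s$. The question is whether $\widehat{\mathscr V}$ is the maximum likelihood estimate of $\mathscr V$.

## 3. Conditions for the SIR estimate to maximize the likelihood

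For an integer $2\le\nu\le N$ put $s_\nu=N(1-1/\nu)$. Define $\rho_\nu(s)=s$ for $0\le s\le s_\nu$, and
$$\rho_\nu(R^2)=\max_{m\ge0}\Big\{N\ln\frac{(\nu-1)(R+m)^2}{\nu N}+N-(\nu-1)m^2\Big\},\qquad R>\sqrt{s_\nu}. \tag{2}$$
The maximum is attained at the positive root of $(\nu-1)m(R+m)=N$. The theorems involve only $\nu=N$, for which $s_N=N-1$, through the following condition.

**(G)** There is $\sigma>0$ such that $\rho(\sigma s)=s$ for $0\le s\le N-1$ and $\rho(\sigma s)\ge\rho_N(s)$ for $s>N-1$.

The normal-theory estimates are
$$\widehat{\boldsymbol\mu}_h=\bar{\mathbf x}+\sum_{k\le K}W\mathbf b_k\mathbf b_k'(\bar{\mathbf x}_h-\bar{\mathbf x}),\qquad \widehat\Sigma=W+\sum_{k>K}\lambda_kW\mathbf b_k\mathbf b_k'W.$$

**Theorem 1.** *Assume* (G) *and $W>0$. Then:*

(a) *The likelihood of model* (1) *is maximized at $\widehat{\mathscr V},\widehat{\boldsymbol\mu}_1,\dots,\widehat{\boldsymbol\mu}_H,\widehat\Sigma/\sigma$.*

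(b) *If $\lambda_K>\lambda_{K+1}$, every maximizer has $\mathscr V=\widehat{\mathscr V}$.*

(c) *If in addition $\widehat{\boldsymbol\mu}_h\ne\bar{\mathbf x}$ for all $h$, the maximizer is unique.*

(d) *If $N\ge H+p$, all these conditions on the sample hold Lebesgue almost everywhere.*

**Remark 1.** Condition (G) is satisfied by the normal law and by its truncation to any Mahalanobis ball of radius at least $\sqrt{N-1}$. It is also satisfied by $\rho=\rho_N$. Since $\rho_N(s)=N\ln s+O(1)$ as $s\to\infty$, this last distribution has finite moments only of order less than $N-p$.

**Remark 2.** The proof of (a) rests on inequality (4) below, which does not involve the slices. Hence, under (G), the normal maximum likelihood estimates remain valid, with the scatter estimate divided by $\sigma$, in any model with unrestricted $\Sigma$ whose set of means is closed under a common translation. In particular, the estimates in Theorem 3.1 of Cook and Forzani (2008) carry over to this class.

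For the converse, number the slices so that $n_1\ge\dots\ge n_H$. We make two assumptions.

**(A1)** $g$ is nonincreasing, left-continuous, and continuous at $0$.

**(A2)** $H\ge K+2$, $n_1\ge3$, $n_H\ge2$ and $\sum_{h=K+2}^H(n_h-1)\ge p$.

Every bounded unimodal elliptical density has a version satisfying (A1). We call a sample *concordant* if $W>0$, $\lambda_K>\lambda_{K+1}$, and the supremum of the likelihood is finite and is unchanged when $\mathscr V$ is fixed at $\widehat{\mathscr V}$. The supremum need not be attained.

**Theorem 2.** *Fix $p,K,n_1,\dots,n_H$ and assume* (A1) *and* (A2)*. The following are equivalent:*

(a) *Condition* (G) *holds.*

(b) *Almost every sample is concordant.*

(c) *The concordant samples are dense in $\mathbb R^{N\times p}$.*

**Remark 3.** Under (A1) and (A2), a generator violating (G) has a nonempty open set of non-concordant samples. This applies to every non-normal generator that is analytic on $(0,\infty)$, such as those of the Student laws. Moreover, $\sigma$ is determined by the slope of $\rho$ at zero. A fixed generator satisfying (A1) is therefore normal if (c) holds for a sequence of designs satisfying (A2) with $N\to\infty$.

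**Remark 4.** The restriction $H\ge K+2$ cannot be removed. Suppose $H=K+1$, $n_H\ge2$ and $N>H+p$. The centres are then unrestricted, and Lemma 2 below shows that $\rho=\rho_{n_1}$ makes almost every sample concordant, although it violates (G). We do not know whether the other size requirements in (A2), or the monotonicity in (A1), can be dropped.

## Appendix

The observations form the rows of an $N\times p$ matrix $X$. Let $\mathscr I\subset\mathbb R^N$ be the space of vectors constant on each slice, and let $\mathscr U=\mathscr I\cap\mathbf 1^\perp$. A subspace of $\mathbb R^N$ is called *diffuse* if it contains no coordinate vector. For an $N\times p$ matrix $E$ with rows $\mathbf e_i'$ and a nonsingular $A$, put
$$S(E)=\frac1N\sum_i(\mathbf e_i-\bar{\mathbf e})(\mathbf e_i-\bar{\mathbf e})',\qquad Q(E,A)=\sum_i\rho(\|\mathbf e_i\|^2)-N\ln|A'A|.$$
The letters $C$ and $\kappa$ denote positive constants that may change between occurrences.

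The maximizer $m$ in (2) decreases with $R$ and equals $R/(\nu-1)$ at $R^2=s_\nu$. It follows that $\rho_\nu$ is continuously differentiable, that $\rho_\nu(s)\ge N\ln s-C$, and that its derivative satisfies
$$\dot\rho_\nu(R^2)=\frac N{R(R+m)}=\frac{(\nu-1)m}R\in(0,1),\qquad R^2>s_\nu. \tag{3}$$

**Lemma 1.** *Let $\rho\ge0$ and $\rho(s)\ge N\ln s-C$. Let $\mathscr G$ be a subspace such that $\mathscr G+\operatorname{col}X$ is diffuse and has dimension $\dim\mathscr G+p$. Suppose that $X_k\to X$, that $E_k=X_kA_k'+M_k$ with the columns of $M_k$ in $\mathscr G$, and that $Q(E_k,A_k)$ is bounded above. Then a subsequence of $(A_k,M_k)$ converges to some $(A,M)$ with $A$ nonsingular.*

**Proof.** Projection on $\mathscr G^\perp$ gives $|E_k'E_k|\ge\kappa|A_k'A_k|$. We pass to subsequences and omit the index $k$. By the bounds on $\rho$ and the Cauchy–Binet formula, a fixed set $J$ of $p$ rows satisfies
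$$|E_J'E_J|^{1/2}\ge\kappa\prod_{i=1}^N\max(1,\|\mathbf e_i\|).$$
By Hadamard's inequality the rows outside $J$ are bounded, and each $\mathbf e_i$, $i\in J$, is at distance at least $\kappa\|\mathbf e_i\|$ from the span of the other rows in $J$.

Suppose $\|\mathbf e_i\|\to\infty$ for some $i\in J$, and take a unit vector $\mathbf w$ orthogonal to those other rows. Then $E\mathbf w/(\mathbf e_i'\mathbf w)$ belongs to $\mathscr G+\operatorname{col}X_k$ and tends to the $i$th coordinate vector, a contradiction. So $E_k$ is bounded, and hence so are $A_k$ and $M_k$. Since $\rho\ge0$, $|A_k'A_k|$ stays away from zero. □

**Lemma 2.** *Partition the rows into groups of size at most $\nu$, and let $\mathscr G$ be spanned by the group indicators. Suppose that $X'X=NI$, that $\operatorname{col}X\perp\mathscr G$ and that $\mathscr G+\operatorname{col}X$ is diffuse. If $\rho=\rho_\nu$ and $M$ has columns in $\mathscr G$, then $Q(XA'+M,A)\ge Np$. Equality holds exactly when $A$ is orthogonal and $M=0$.*

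**Proof.** A minimizer $E=XA'+M$ exists by Lemma 1. Put $w_i=\dot\rho_\nu(\|\mathbf e_i\|^2)\in(0,1]$. Stationarity gives $\sum_iw_i\mathbf e_i\mathbf e_i'=NI$, and $\sum_{i\in G}w_i\mathbf e_i=0$ for every group $G$.

Let $D=\operatorname{diag}(\sqrt{w_i})$. The columns of $DE/\sqrt N$ and the normalized vectors $D\mathbf 1_G$ then form an orthonormal basis of the diffuse space $D(\mathscr G+\operatorname{col}X)$. Therefore
$$\frac{w_i\|\mathbf e_i\|^2}N+\frac{w_i}{\sum_{j\in G}w_j}<1,\qquad i\in G.$$
If $R=\|\mathbf e_i\|>\sqrt{s_\nu}$, then by (3) the first term is $R/(R+m)$ and the second is at least $w_i/(w_i+\nu-1)=m/(R+m)$. This is impossible.

Hence all $\|\mathbf e_i\|^2\le s_\nu$ and all $w_i=1$. The stationarity equations become $M=0$ and $AA'=I$. The minimum is $\sum_i\|\mathbf e_i\|^2=Np$, and every orthogonal $A$ gives this value. □

Take a single group and $\nu=N\ge p+2$. For a dense set of matrices $E$ we have $S(E)>0$ and $\operatorname{col}(\mathbf 1,E)$ diffuse. Lemma 2 and continuity then give, for every $E$,
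$$\sum_i\rho_N(\|\mathbf e_i\|^2)\ge N\ln|S(E)|+Np. \tag{4}$$

### Proof of Theorem 1

After rescaling $\Sigma$ and transforming the data affinely, we may take $\sigma=1$, $\bar{\mathbf x}=0$, $W=I$ and $B=\operatorname{diag}(\lambda_k)$. Note that $W>0$ implies $N\ge p+2$.

*Proof of* (a). Let $\bar{\boldsymbol\mu}=\sum_h n_h\boldsymbol\mu_h/N$. Let $T$ and $L$ be the $N\times p$ matrices whose rows in slice $h$ are $N^{-1/2}\bar{\mathbf x}_h'$ and $N^{-1/2}(\boldsymbol\mu_h-\bar{\boldsymbol\mu})'$. The residuals $\mathbf x_{hj}-\boldsymbol\mu_h$ have centred covariance matrix $I+(T-L)'(T-L)$.

Since $\operatorname{rank}L\le K$, Weyl's inequality shows that the $k$th singular value of $T-L$ is at least $\sqrt{\lambda_{k+K}}$, where $\lambda_l=0$ for $l>p$. Let $\mathbf e_i$ run over the vectors $\Sigma^{-1/2}(\mathbf x_{hj}-\boldsymbol\mu_h)$. Up to a constant, minus twice the log-likelihood is the left side of
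$$N\ln|\Sigma|+\sum_i\rho(\|\mathbf e_i\|^2)\ \ge\ N\ln|I+(T-L)'(T-L)|+Np\ \ge\ N\ln|\widehat\Sigma|+Np, \tag{5}$$
where we used (G) and (4).

At the proposed estimates, $N^{-1/2}(\mathbf 1,E)$ has orthonormal columns. This gives the classical bound $\|\mathbf e_i\|^2\le N-1$ (see Olkin, 1992). So $\sum_i\rho(\|\mathbf e_i\|^2)=Np$, and equality holds in (5).

*Proof of* (b). Equality in (5) forces equality in all the singular value bounds. Thus $L$ is a best approximation of $T$ of rank at most $K$ in the Frobenius norm. This approximation is unique when $\lambda_K>\lambda_{K+1}$. Hence $\boldsymbol\mu_h-\bar{\boldsymbol\mu}=\widehat{\boldsymbol\mu}_h$, and these vectors span $\widehat{\mathscr V}$.

*Proof of* (c). Let $\widehat E$ have rows $(\mathbf x_{hj}-\widehat{\boldsymbol\mu}_h)'\widehat\Sigma^{-1/2}$. By the proof of (b), any maximizer has $E=\widehat EA'+M$, with $A=\Sigma^{-1/2}\widehat\Sigma^{1/2}$ and with constant columns in $M$. The space $\operatorname{col}(\mathbf 1,\widehat E)$ is orthogonal to the columns of the optimal $L$. That matrix has no zero row, so this space is diffuse. Lemma 2 gives $M=0$ and $\Sigma=\widehat\Sigma$.

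*Proof of* (d). Almost everywhere $W>0$ and $T$ has $\min(p,H-1)$ distinct positive singular values. Lebesgue measure on the samples is invariant under orthogonal transformations of $\mathscr U$ acting on the columns. Consequently the first left singular vector of $T$ almost everywhere has no zero entry, which gives $\widehat{\boldsymbol\mu}_h\ne\bar{\mathbf x}$. □

### Proof of Theorem 2

Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c). By (A1) and integrability, $\rho$ is nonnegative, nondecreasing and lower semicontinuous, with $\rho(0+)=0$ and $\rho(\infty)=\infty$.

Write $X=(X_1,X_2)$, with $p-K$ and $K$ columns. Let $\mathscr V_*$ be spanned by the last $K$ coordinate vectors of $\mathbb R^p$. A *residual matrix* of $X$ is a matrix $E=XA'+M$ in which $A$ is nonsingular, $A\mathscr V_*=\mathscr V_*$, the first $p-K$ columns of $M$ are constant, and its other columns lie in $\mathscr I$. Let $P(X)$ be the infimum of $Q(E,A)$ over all such choices.

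Up to a constant, $P(X)$ is minus twice the profile log-likelihood at $\mathscr V_*$. By a change of variables with determinant one, the corresponding quantity at the subspace with orthogonal complement $\{(\mathbf b,D\mathbf b)\}$ is $P(X_1+X_2D,X_2)$. We use three elementary facts.

- After an orthogonal transformation of the residuals, $A$ may be taken lower triangular with positive diagonal.
- $P$ is unchanged when vectors of $\mathscr I$ are added to the columns of $X_2$, or constants to any columns.
- $P<\infty$, and $P$ is upper semicontinuous. Indeed, multiply $A$ and $M$ by $\theta<1$. Under a small perturbation of $X$, the nonzero rows of $E$ then get no longer and the zero rows stay near zero. The cost in the determinant term is $2Np\ln(1/\theta)$.

Let $P_*\le P$ be the lower semicontinuous envelope of $P$. It has the same invariance. Steps 1–3 below transfer (c) to certain degenerate samples, and Steps 4–7 use these samples to identify $\rho$.

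*Step 1: a projection inequality.* Let $\Pi$ be the orthogonal projection on a $K$-dimensional subspace $\mathscr M\subset\mathscr U$. We claim that
$$P_*((I-\Pi)X)\le P_*(X)\qquad\text{whenever }W>0. \tag{6}$$

Write $\Pi=UU'$ with $U'U=I_K$, and put $X^t=(X_1,X_2+tU)$. This sample has the same $W$, the same block $B_{11}$ and the same value of $P$ as $X$. As $t\to\infty$,
$$NB_{22}=t^2I+O(t),\qquad NB_{21}=tU'X_1+O(1).$$
By the minimax principle, $\lambda_K\to\infty$ and $\lambda_{K+1}=O(1)$. Thus $B\mathbf b=O(1)$ for unit vectors $\mathbf b$ in $\widehat{\mathscr V}^\perp=\operatorname{span}(\mathbf b_{K+1},\dots,\mathbf b_p)$. The second block of this relation shows that $\widehat{\mathscr V}^\perp$ is the graph of a matrix $D_t=-t^{-1}U'X_1+O(t^{-2})$.

Fix a large $t$ and approximate $X^t$ by concordant samples. For each of them the profile likelihood at $\widehat{\mathscr V}$ is at least that at $\mathscr V_*$. Continuity of $\widehat{\mathscr V}$ at $X^t$ and upper semicontinuity of $P$ give
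$$P_*\big(X_1+(X_2+tU)D_t,\ X_2+tU\big)\le P(X).$$
By invariance, the second block may be replaced by $(I-\Pi)X_2$. Letting $t\to\infty$ yields $P_*((I-\Pi)X)\le P(X)$. The left side is lower semicontinuous in $X$, so (6) follows.

*Step 2: points where $P_*$ is finite.* Let $F_0=(\mathbf 1,X_1)$, and let $F$ consist of the slice indicators followed by $X$. The first $p-K$ columns of a residual matrix range over $\operatorname{col}F_0$ and the others over $\operatorname{col}F$. If $W>0$, then $|A|$ is a multilinear function of these columns. Call $X^*$ *regular* if every maximal minor of $F_0$ or $F$ that is not identically zero in $X$ is nonzero at $X^*$. Such a point has $W>0$. We show that $P_*(X^*)>-\infty$.

We use a theorem of Rockafellar (1969): every vector in a subspace of $\mathbb R^N$ is a sum, with no cancellation in any coordinate, of at most $N$ nonzero vectors of minimal support in that subspace. For a matrix of full column rank $d$, the vectors of minimal support in its column space are multiples of vectors $\mathbf v_J$. Here $J$ is a set of $d-1$ rows, and the $i$th entry of $\mathbf v_J$ is the determinant of the rows $J$ followed by row $i$.

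Let $E$ be a residual matrix of a sample $X$ near $X^*$. By multilinearity we can replace its columns by vectors $t_k\mathbf v_{J_k}(X)$, formed from $F_0$ or $F$ as appropriate, so that no entry grows in absolute value and $|A'A|$ falls by a factor of at most $N^{2p}$. The new value of $|A|$ is $t_1\cdots t_p\,\Delta(X)$, where $\Delta$ is one of finitely many polynomials.

Choose a concordant $X^\circ$ at which none of the nonzero polynomials $\Delta$ vanishes. Uniformly for $X$ near $X^*$, and in absolute value, $\Delta(X)$ is at most $C\Delta(X^\circ)$ and each entry of $\mathbf v_J(X^\circ)$ is at most $C$ times that of $\mathbf v_J(X)$. The columns $t_k\mathbf v_{J_k}(X^\circ)/C$ form a residual matrix of $X^\circ$. Monotonicity of $\rho$ now gives $Q(E,A)\ge P(X^\circ)-C$, and $P(X^\circ)$ is finite.

*Step 3: the tails.* We prove that
$$\rho(s)\ge N\ln s-C. \tag{7}$$

Let $\mathbf 1_1$ be the indicator of slice 1. Let $\mathscr M$ be spanned by its centred version and $K-1$ generic vectors of $\mathscr U$, so that no nonzero vector of $\mathscr M$ vanishes on $K$ slices. By (A2), every nonzero vector of $\mathscr M$ has more than $p$ nonzero entries. Hence $\mathscr M^\perp$ projects onto any $p-K+1$ coordinates, and no maximal minor of $F_0$ vanishes identically on matrices with columns in $\mathscr M^\perp$. The maximal minors of $F$ are unchanged by $X\mapsto(I-\Pi)X$. So regular points are dense among those matrices.

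Let $\boldsymbol\eta=(1,0,\dots,0)'-\mathbf 1_1/n_1\in\mathscr M^\perp$ and $0<\delta<1/(4N)$. Take a regular $X^*$ with columns in $\mathscr M^\perp$ whose first column differs from $\boldsymbol\eta$ by less than $\delta$ in each entry. Since $P_*(X^*)$ is finite, there is a nearby $X$, whose first column $\boldsymbol\xi$ has the same property, with a residual matrix satisfying
$$Q(E,A)\le P_*(X^*)+\tfrac12\le P_*((I-\Pi)X)+1.$$
By (6), no residual matrix of $X$ has a value of $Q$ below $Q(E,A)-1$, even after an arbitrary translation of its rows in slice 1. Take $A$ triangular, so that the first column of $E$ is $\alpha\mathbf 1+\beta\boldsymbol\xi$ with $\beta>0$. We make two comparisons.

First, let $\mathbf e_i$ be a shortest row in slice 1 and $\mathbf e_j$ a shortest row outside it. Subtract $\mathbf e_i$ from the rows of slice 1, subtract $\mathbf e_j$ from the others, and halve the matrix. No row gets longer, and rows $i$ and $j$ vanish. Hence
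$$\rho(\|\mathbf e_i\|^2)+\rho(\|\mathbf e_j\|^2)\le1+2Np\ln2.$$
Since $|\xi_i-\xi_j|\ge1/(2N)$, we obtain $\beta\le C$ with $C$ independent of $\delta$.

Second, replace the first column of $E$ by $\mathbf r=R(\boldsymbol\xi+\mathbf 1_1/n_1)$, with $R>0$, and halve the matrix. The new $k$th row has squared norm at most $\max(r_k^2,\|\mathbf e_k\|^2)/2$. Also $r_1^2\le2R^2$ and $r_k^2\le\delta^2R^2$ for $k>1$. Hence
$$-1\le\rho(R^2)+N\rho(\delta^2R^2)-2N\ln(R/C)+2Np\ln2.$$
Letting $\delta\to0$ proves (7). Lemma 1 and lower semicontinuity of $\rho$ now give:
$$\text{if $W>0$ and $\mathscr I+\operatorname{col}X$ is diffuse, then $P_*(X)=P(X)$ and the infimum is attained.} \tag{8}$$

*Step 4: a sphere on which the profile likelihood is constant.* Let slices 1 and 2 occupy the first $n=n_1+n_2\ge5$ rows, and call the set of remaining rows $I_0$. By (A2), the vectors supported on $I_0$ and orthogonal to $\mathscr I$ form a space of dimension at least $p$. Since all $n_h\ge2$, we can choose an $N\times(p-1)$ matrix $Y$ with columns in this space such that $Y'Y=NI$ and $\mathscr I+\operatorname{col}Y$ is diffuse. Put
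$$\mathbb S=\{\boldsymbol\xi:\ \boldsymbol\xi\text{ constant on }I_0,\ \mathbf 1'\boldsymbol\xi=0,\ \|\boldsymbol\xi\|^2=N\},\qquad f(\boldsymbol\xi)=P((\boldsymbol\xi,Y)).$$
Let $\Xi\subset\mathbb S$ be the open dense set of vectors that are nonconstant on each of slices 1 and 2. For $\boldsymbol\xi\in\Xi$, (8) applies to $(\boldsymbol\xi,Y)$. We claim that, for a finite constant $c$,
$$f=c\ \text{ on }\Xi,\qquad f\ge c\ \text{ on }\mathbb S. \tag{9}$$

The function $f$ is invariant under permutations of the first $n$ coordinates. To see this, take a residual matrix with triangular $A$ and set to zero the first $n$ entries of its last $K$ columns. The result is a residual matrix with the same $|A|$ and no larger $Q$. Permuting its first $n$ rows gives a residual matrix for the permuted $\boldsymbol\xi$.

Let $\mathscr U_0$ be the plane of vectors in $\mathscr U$ that are constant on $I_0$. Apply (6) with $\mathscr M$ spanned by a line in $\mathscr U_0$ and $K-1$ vectors of $\mathscr U\cap\mathscr U_0^\perp$. This is possible because $H\ge K+2$. For $\boldsymbol\xi\notin\mathscr I$ constant on $I_0$, it follows that $P_*((\boldsymbol\xi,Y))$ does not increase when the $\mathscr U_0$-component of $\boldsymbol\xi$ is projected on any line of $\mathscr U_0$.

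Projecting successively on $k$ lines at angles $\theta/k$ rotates that component by $\theta$ and multiplies it by $\cos^k(\theta/k)$, which tends to 1. By lower semicontinuity, $P_*((\boldsymbol\xi,Y))$ does not increase under rotations of $\mathscr U_0$. It is therefore invariant under them.

Let $f_*$ be the lower semicontinuous envelope of $f$ on $\mathbb S$. By (8), $f_*=f$ on $\Xi$. Because $f$ is upper semicontinuous, $f_*$ can be computed along any dense subset. Using $\Xi\cap O^{-1}\Xi$, we see that $f_*$ is invariant under each rotation $O$ of $\mathscr U_0$. It is also invariant under the permutations.

The orthogonal maps of $\operatorname{span}\mathbb S$ that preserve $f_*$ form a closed group, by lower semicontinuity. Let $\mathbf u_0$ be the centred indicator of $I_0$. The Lie algebra of the group contains $\mathbf u_0\mathbf w'-\mathbf w\mathbf u_0'$ for a nonzero $\mathbf w\in\mathscr U_0\cap\mathbf u_0^\perp$, and also for every permutation of the first $n$ entries of $\mathbf w$. These permuted vectors span the orthogonal complement of $\mathbf u_0$ in $\operatorname{span}\mathbb S$. So the group contains the rotations of all planes through $\mathbf u_0$ and is transitive on $\mathbb S$. Thus $f_*$ is constant, which proves (9).

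*Step 5: reduction to one dimension.* For a vector $\mathbf r$ write $SS(\mathbf r)=\sum_i(r_i-\bar r)^2$. For nonconstant $\mathbf r\in\mathbb R^n$ put
$$\varphi(\mathbf r)=\sum_{i\le n}\rho(r_i^2)-N\ln\{SS(\mathbf r)/N\}.$$
Let $\gamma$ be the infimum of $\sum_{i\in I_0}\rho(\|\mathbf z_i\|^2)-N\ln|A_2'A_2|$ over the matrices $Z=YA_2'+M_2$ with rows $\mathbf z_i'$. Here $A_2$ is nonsingular and lower triangular, the last $K$ columns of $M_2$ lie in $\mathscr I$, and its other columns are constant.

Let $\boldsymbol\xi\in\Xi$ vanish on $I_0$, and identify it with its first $n$ entries. Then
$$c=\gamma+\min_{\alpha\in\mathbb R,\,\beta>0}\varphi(\alpha\mathbf 1+\beta\boldsymbol\xi). \tag{10}$$
For the inequality $\le$, consider the matrix with rows $(\alpha+\beta\xi_i,\mathbf 0')$ for $i\le n$ and $(0,\mathbf z_i')$ for $i\in I_0$. It is a residual matrix of $(\boldsymbol\xi,Y)+\mathbf u_0\mathbf d'$ for some $\mathbf d$, with $A=\operatorname{diag}(\beta,A_2)$. Apply (6) with $\mathbf u_0\in\mathscr M$ and $\mathscr M\perp\boldsymbol\xi$, and then (8). This also shows that $\gamma$ is finite.

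For the reverse inequality and attainment, take an optimal residual matrix of $(\boldsymbol\xi,Y)$ with triangular $A$. Keep only the first coordinate of the rows $i\le n$, and delete the first coordinate of the other rows.

A vector of $\mathbb R^n$ with at least three distinct entries can be permuted so as to be nonconstant on both slices, so (10) covers all such vectors. Any nonconstant vector is a limit of these in which the nonzero entries only move towards zero. Hence
$$\varphi(\mathbf r)\ge c_1:=c-\gamma\qquad\text{for all nonconstant }\mathbf r\in\mathbb R^n. \tag{11}$$

*Step 6: linearity on an initial interval.* Put $\nu=n-1\ge4$. Consider the vectors $\boldsymbol\xi\in\mathbb R^n$ with $\xi_n=0$, $\mathbf 1'\boldsymbol\xi=0$ and $\|\boldsymbol\xi\|^2=N$. Each has at least three distinct entries, so equality holds in (11) at some $\alpha\mathbf 1+\beta\boldsymbol\xi$. If $\alpha\neq0$, changing the sign of the last entry would increase $SS$ and contradict (11). Thus $\alpha=0$.

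We now use an exchange argument of the kind familiar from cyclical monotonicity in optimal transport. Let $\beta\boldsymbol\xi$ and $\tilde\beta\tilde{\boldsymbol\xi}$ be two such equality points, where $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$ each have an entry equal to $a\ne0$. Exchange the entries $\beta a$ and $\tilde\beta a$. With $\tau=a^2/N\le1-1/\nu$, one of the new vectors has
$$SS/N=\{\tau\beta+(1-\tau)\tilde\beta\}^2+\tau(1-\tau-1/n)(\beta-\tilde\beta)^2\ge\{\tau\beta+(1-\tau)\tilde\beta\}^2,$$
and the other satisfies the symmetric bound. The total of the $\rho$ terms is unchanged. So (11) gives
$$\beta\tilde\beta\ge\{\tau\beta+(1-\tau)\tilde\beta\}\{\tau\tilde\beta+(1-\tau)\beta\}=\beta\tilde\beta+\tau(1-\tau)(\beta-\tilde\beta)^2.$$
Hence $\beta=\tilde\beta$, and $\beta$ is a function $\beta(a)$ of any nonzero entry $a$ of $\boldsymbol\xi$.

Since $\nu\ge4$, the pairs $(\xi_1,\xi_2)$ fill the solid ellipse
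$$\xi_1^2+\xi_2^2+(\xi_1+\xi_2)^2/(\nu-2)\le N.$$
Varying $\xi_1$ with $\xi_2\neq0$ fixed shows that $\beta(a)$ is locally constant on $(0,\sqrt{s_\nu})$. It is therefore equal there to a constant $\sqrt\sigma$. Replacing $\rho(s)$ by $\rho(\sigma s)$ changes $P$ only by a constant, so we may assume $\sigma=1$.

Take $\xi_1=a\in(0,\sqrt{s_\nu})$ and change this entry to $a+t$ in (11). For small $t$, uniformly in $a$,
$$\rho((a+t)^2)-\rho(a^2)\ge N\ln\Big(1+\frac{2at+(1-1/n)t^2}N\Big)\ge2at-Ct^2.$$
Interchanging $a$ and $a+t$ gives the matching upper bound. Thus $a\mapsto\rho(a^2)$ has derivative $2a$. By (A1), $\rho(s)=s$ on $[0,s_\nu]$, and consequently $c_1=N$.

Now apply (11) to $(R,-m,\dots,-m,0)'$, with $m$ the maximizer in (2). Here $m^2\le s_\nu$ and $SS\ge(\nu-1)(R+m)^2/\nu$. We conclude that
$$\rho(s)=s\ \text{ on }[0,s_\nu],\qquad \rho\ge\rho_\nu\ \text{ everywhere}. \tag{12}$$

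*Step 7: the full interval and the envelope.* Take $\boldsymbol\xi\in\Xi$ orthogonal to $\mathscr I$. Every slice has at most $\nu-1$ observations, so the rows of $(\boldsymbol\xi,Y)$ have squared norms at most $s_{\nu-1}$. By (12), the choice $A=I$, $M=0$ gives $Q=Np$. Lemma 2, with the slices as groups, shows that this is the minimum. Hence $c=Np$.

Let $\mathbf r\in\mathbb R^N$ be nonconstant, but constant on $I_0$. Suppose $r_i^2\le s_\nu$ for $2\le i\le n$ and $r_i^2\le1/(N-1)$ on $I_0$. Since $s_\nu-s_{\nu-1}\ge1/(N-1)$, all rows of $(\mathbf r,Y)$ except the first have squared norm at most $s_\nu$. This matrix is a residual matrix of $(\boldsymbol\xi,Y)$, where $\boldsymbol\xi\in\mathbb S$ is now the standardization of $\mathbf r$. So (9) and (12) give
$$\rho(r_1^2)\ge N\ln\{SS(\mathbf r)/N\}+N-\sum_{i\ge2}r_i^2. \tag{13}$$

If $R^2\ge N-1$, take $\mathbf r=(R,-m,\dots,-m)'$ with $m>0$ and $(N-1)m(R+m)=N$. Then $m^2\le1/(N-1)$, and (13) reads $\rho(R^2)\ge\rho_N(R^2)$.

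If $s_\nu<R^2<N-1$, start from the same vector with $m=R/(N-1)$. Add $t$ and $-t$ to two entries of slice 2, choosing $t>0$ so that $\|\mathbf r\|^2=N$. Then $\mathbf r\in\Xi$, and $r_i^2\le N-R^2<s_\nu$ for $i\ge2$. Now (13) gives $\rho(R^2)\ge R^2$. Thus $\rho\ge\rho_N$ everywhere.

It remains to prove equality for $s_\nu<R^2<N-1$. With the last choice of $\mathbf r$, let $X=(\mathbf r,Y)$. By (8) it has an optimal residual matrix, which we write as $E=(X+M)A'$. The centred version of $X+M$ is $(\mathbf r,Y+M_2)$, with the columns of $M_2$ in $\mathscr U$. As $Y$ is orthogonal to $\mathbf r$ and to $M_2$,
$$|S(X+M)|=\big|I+N^{-1}M_2'(I-\mathbf r\mathbf r'/N)M_2\big|\ge1.$$
Since $\mathbf r\notin\mathscr U$, equality requires $M_2=0$. By (4),
$$Np=Q(E,A)\ge\sum_i\rho_N(\|\mathbf e_i\|^2)-N\ln|A'A|\ge N\ln|S(X+M)|+Np\ge Np.$$
Equality therefore holds throughout, and the columns of $M$ are constant. Lemma 2 with a single group shows that $M=0$ and that $A$ is orthogonal. So $\|\mathbf e_1\|=R$, and $\rho(R^2)=\rho_N(R^2)=R^2$. Left-continuity covers $R^2=N-1$, and (G) is proved. □
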